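# Nonnegative $l_0$ Norm Minimization under Generalized $Z$-matrix Measurement: A Proof by Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a feasible system $Ax=b,\ x\ge 0$, where $A$ is an $m\times n$ matrix ($m\le n$) with nonpositive off-diagonal entries and $b\ge 0$. Luo, Qin, Kong and Xiu proved that it has a unique sparsest solution $x^*$, that $x^*$ is also its only Pareto point and its only $l_p$ minimizer ($0<p\le1$), and that $\|b\|_0\le\|x^*\|_0\le m$. We prove the whole theorem by one induction, which eliminates variables until the right-hand side is zero. The proof uses no least element theorem, linear programming or limit. The elimination step is classical; the simplification comes from carrying order and sparsity through it together.

**Key words.** Nonnegative $l_0$ norm minimization, generalized $Z$-matrix, least element, Gaussian elimination

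**AMS subject classifications.** 90C26, 15A06, 15B48

## 1 Introduction

Recovering a sparse nonnegative signal from linear measurements leads to the problem

$$(L_0)\qquad \min\ \|x\|_0\quad\text{s.t.}\quad Ax=b,\ \ x\ge0,$$

where $A\in\mathbb R^{m\times n}$, $m\le n$, $b\in\mathbb R^m$, and $\|x\|_0$ counts the nonzero entries of $x$. Problems of this type are NP-hard in general [10], so one often solves instead

$$(L_p)\qquad \min\ \|x\|_p\quad\text{s.t.}\quad Ax=b,\ \ x\ge0,$$

with $0<p\le1$. For $p=1$, the exactness of this relaxation was described by Donoho and Tanner [4] through neighborly polytopes, and by Zhao [13] through the range of $A^\top$.

Luo, Qin, Kong and Xiu [9, Theorem 3.3] gave a sufficient condition in terms of signs. Suppose that $A$ has nonpositive off-diagonal entries, $b\ge0$, and the constraints are feasible. Then $(L_0)$, $(L_p)$ and the multi-objective problem

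$$(L_{multi})\qquad \min\ x\quad\text{s.t.}\quad Ax=b,\ \ x\ge0$$

have the same unique solution $x^*$, and $\|b\|_0\le\|x^*\|_0\le m$. Their proof has four ingredients:

1. a least element theorem for the inequalities $Ax\ge b,\ x\ge0$, which they state without proof (see Cottle and Veinott [3] for this theory);
2. a passage from complementarity conditions to equations;
3. a ratio test, showing that every sparsest point is a Pareto point;
4. the extreme point theory of linear programming, for the bound $\|x^*\|_0\le m$.

Shang, Zhang and Xiu [12] proved uniqueness of the sparsest solution for $Z$-matrix linear complementarity problems. Luo, Qi and Xiu [8, Theorem 3] treated $Z$-tensors. Their short argument quotes a least element theorem and concludes that the least element is one of the sparsest solutions.

The shortest alternative we know of comes from the older theory of $Z$-matrix equations. After adding zero rows and scaling, $Ax=b$ becomes $x=Nx+d$ with $N,d\ge0$. When a nonnegative solution exists, the series $\sum_{k\ge0}N^kd$ converges to the least one; see Butkovič, Schneider and Sergeev [1, Theorem 3.1]. The two bounds can be read off this series. A second argument must then exclude other solutions with the same support. This can be the ratio test, or a result of Hershkowitz and Schneider [6] discussed in [1, Section 3.3].

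Both routes first construct a least element and afterwards establish uniqueness for $(L_0)$. In this paper, one substitution does both jobs and also gives the bounds. An equation with $b_i>0$ expresses $x_i$ as a *positive, nondecreasing* function of the other variables. Eliminating $x_i$ therefore preserves the order of the feasible points and removes exactly one nonzero entry from each of them. The remaining system is of the same kind. The theorem is thus reduced to the case $b=0$, where $x^*=0$.

The elimination step itself is not new. Its preservation of signs underlies the textbook inductive proof of the Hawkins–Simon theorem (see Nikaido [11]), and a version for rectangular matrices appears in Garg and Végh [5, Lemma 7.2]. Choosing the pivot by the sign of the right-hand side is the idea of Chandrasekaran's algorithm [2] for $Z$-matrix complementarity problems. Our contribution is the induction hypothesis (3.1) below, with which this step replaces all four ingredients. The proof relies on none of the cited results.

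Section 2 describes the elimination step, and Section 3 proves the theorem. Section 4 derives the power control application of [9] from it.

## 2 Generalized $Z$-matrix

This section recalls the class of matrices introduced in [9] and eliminates one variable. Inequalities between vectors or matrices are entrywise, and

$$\mathcal F(A,b):=\{x\in\mathbb R^n\mid Ax=b,\ x\ge0\}.$$

**Definition 2.1** ([9]) *A matrix $A\in\mathbb R^{m\times n}$ with $m\le n$ is a generalized $Z$-matrix, written $A\in\mathbb Z_{m\times n}$, if $A_{ij}\le0$ whenever $i\ne j$.*

We allow $m=0$, with the convention $\mathbb R^0=\{0\}$. In that case there are no equations and $b=0$.

For $m\ge1$, partition $A\in\mathbb Z_{m\times n}$ and $b\in\mathbb R^m_+$ as

$$A=\begin{bmatrix}\alpha&-u^\top\\-v&B\end{bmatrix},\qquad b=\begin{bmatrix}\beta\\c\end{bmatrix},\tag{2.1}$$

where $\alpha$ and $\beta$ are scalars. Then $u,v,c\ge0$ and $B\in\mathbb Z_{(m-1)\times(n-1)}$.

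**Lemma 2.2** *Let $A\in\mathbb Z_{m\times n}$ and $b\in\mathbb R^m_+$ be as in (2.1), with $\beta>0$.*

*(a) If $\mathcal F(A,b)\ne\emptyset$, then $\alpha>0$.*

*(b) If $\alpha>0$, put*

$$\varphi(y):=\frac{\beta+u^\top y}{\alpha},\qquad A':=B-\frac{vu^\top}{\alpha},\qquad b':=c+\frac{\beta v}{\alpha}.$$

*Then $\varphi$ is positive and nondecreasing on $\mathbb R^{n-1}_+$, $A'\in\mathbb Z_{(m-1)\times(n-1)}$, $b'\ge c\ge0$, and*

$$\mathcal F(A,b)=\{(\varphi(y),y)\mid y\in\mathcal F(A',b')\}.\tag{2.2}$$

*Proof.* For $x=(t,y)$, the system $Ax=b$ reads

$$\alpha t=\beta+u^\top y,\qquad By=c+tv.$$

At a feasible point, $\alpha t\ge\beta>0$ and $t\ge0$, which gives (a).

In (b), the properties of $\varphi$ and the inequalities $A'\le B$, $b'\ge c$ follow from $\alpha,\beta>0$ and $u,v\ge0$. In particular, $A'$ has nonpositive off-diagonal entries. The first equation says $t=\varphi(y)$, so the constraint $t\ge0$ follows from $y\ge0$. Substituting $t=\varphi(y)$ turns the second equation into $A'y=b'$. This proves (2.2). $\square$

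## 3 Main Results

We now prove [9, Theorem 3.3]. As there, a solution of $(L_{multi})$ means a Pareto point, that is, a feasible $x$ such that no other feasible $z$ satisfies $z\le x$.

**Theorem 3.1** *Let $A\in\mathbb Z_{m\times n}$ and $b\in\mathbb R^m_+$, and suppose that $\mathcal F(A,b)\ne\emptyset$. Then*

*(i) one point $x^*$ is the unique solution of $(L_0)$, of $(L_p)$ for every $p\in(0,1]$, and of $(L_{multi})$;*

*(ii) $\|b\|_0\le\|x^*\|_0\le m$.*

*Proof.* It suffices to find a feasible $x^*$ that satisfies (ii) and

$$x\ge x^*\quad\text{and}\quad\|x\|_0>\|x^*\|_0\qquad\text{for every feasible }x\ne x^*.\tag{3.1}$$

Indeed, the second inequality settles $(L_0)$. The first settles $(L_{multi})$, and also $(L_p)$, because $\|\cdot\|_p$ is strictly increasing in each coordinate on $\mathbb R^n_+$.

We use induction on $m$. If $b=0$, which covers $m=0$, take $x^*=0$.

Otherwise some $b_i>0$. Exchanging the indices $1$ and $i$ in both the equations and the variables preserves the hypotheses, so assume $b_1>0$. By Lemma 2.2, the pair $(A',b')$ satisfies the hypotheses with $m-1$ equations. Let $y^*$ be the point supplied for it by induction, and put $x^*:=(\varphi(y^*),y^*)$.

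By (2.2), $x^*$ is feasible, and every other feasible point is $x=(\varphi(y),y)$ with $y\in\mathcal F(A',b')$ and $y\ne y^*$. Since $y\ge y^*$ and $\varphi$ is nondecreasing, $x\ge x^*$. Since $\varphi$ is positive,

$$\|x\|_0=1+\|y\|_0>1+\|y^*\|_0=\|x^*\|_0 .$$

This proves (3.1). Finally, $0\le c\le b'$ and $\|b'\|_0\le\|y^*\|_0\le m-1$ give

$$\|b\|_0=1+\|c\|_0\le1+\|b'\|_0\le1+\|y^*\|_0=\|x^*\|_0\le m.\qquad\square$$

**Remark 3.2** Statements (3.1) and (ii) were obtained by finitely many arithmetic operations and sign comparisons. Their proof is therefore valid without change over any ordered field, unlike a proof through compactness or a convergent series.

Unwinding the induction gives the version of Chandrasekaran's method [2] for $(L_0)$.

**Corollary 3.3** *Let $A\in\mathbb Z_{m\times n}$ and $b\in\mathbb R^m_+$. Repeat the following step while the current right-hand side has a positive entry, say in equation $i$: stop if the coefficient of $x_i$ in that equation is nonpositive, and otherwise use the equation to eliminate $x_i$.*

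*(a) If the procedure stops at a nonpositive coefficient, then $\mathcal F(A,b)=\emptyset$.*

*(b) Otherwise $\mathcal F(A,b)\neq\emptyset$, and setting the remaining variables to zero and substituting back gives $x^*$. Exactly $\|x^*\|_0$ variables are eliminated, and $x_j^*=0$ for all $j>m$.*

*Proof.* Each elimination removes an equation, so the procedure ends. By (2.2), the successive systems are all feasible or all infeasible. Hence (a) follows from Lemma 2.2(a).

In case (b), the last system has right-hand side zero and is feasible. The procedure is then the recursion in the proof of Theorem 3.1. In that recursion the eliminated variables receive positive values and the others are zero. Each eliminated variable carries the index of an equation, which is at most $m$. $\square$

In the following example the leading square block of $A$ is singular, and an elimination creates a new positive right-hand side.

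**Example 3.4** Let

$$A=\begin{bmatrix}1&-1&-1&0\\-1&2&0&-1\\0&0&0&-1\end{bmatrix},\qquad b=\begin{bmatrix}1\\0\\0\end{bmatrix}.$$

The first equation gives $x_1=1+x_2+x_3$. The second then becomes $x_2=1+x_3+x_4$. The remaining equation $-x_4=0$ has right-hand side zero, so we set $x_3=x_4=0$ and obtain $x^*=(2,1,0,0)^\top$. The feasible set is $\{(2+2t,\,1+t,\,t,\,0)^\top\mid t\ge0\}$, in agreement with (3.1).

## 4 An Application

In [9, Section 4], the second stage of the joint power and admission control problem of Liu, Dai and Luo [7] is put in the form

$$\min\ w^\top x\quad\text{s.t.}\quad Ax\ge b,\ \ 0\le x\le e.\tag{4.1}$$

Here $x$ lists the normalized transmission powers, $A\in\mathbb Z_{m\times n}$, the vectors $b$ and $w$ are positive, and $e$ is the all-ones vector. The analysis there invokes the least element theorem for inequalities again. Slack variables allow us to use Section 3 instead.

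Suppose that (4.1) is feasible, and consider

$$Ax-s=b,\qquad x\ge0,\ \ s\ge0.\tag{4.2}$$

The matrix $[A\ \ {-I}]$ belongs to $\mathbb Z_{m\times(n+m)}$. By (3.1), system (4.2) has a least solution $(x^*,s^*)$, and $s^*=0$ by Corollary 3.3(b). Thus $Ax^*=b$, and $x^*\le x$ for every $x\ge0$ with $Ax\ge b$. Comparison with a feasible point of (4.1) shows that $x^*\le e$.

Since $w>0$, the point $x^*$ is the unique solution of (4.1). It is also the least element of $\mathcal F(A,b)$, and hence the common solution of $(L_0)$, $(L_p)$ and $(L_{multi})$. This recovers the conclusion of [9] that the allocation of least total power also minimizes the power of each link.
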